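# Short Proofs for Wireless Utility Maximization: Fixed-Point Equations and Corrected Convergence Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng and Tan studied the weighted sum logarithmic SINR, inverse SINR and logarithmic reliability problems under weighted power constraints. They characterized each optimum by a fixed-point equation and stated that their algorithms converge from every initial point. We derive the three equations from one balance identity. The convergence statements are false as printed, as two-user examples show, so we prove corrected versions, assuming positive noise and irreducible interference. With the multipliers held at their optimal values, as in the original proof, one elementary inequality gives geometric convergence of the original power updates. The only exception is the inverse SINR problem on a star graph, where convergence fails. With unknown multipliers, a damped update preceded by a concave maximization converges geometrically for all three problems. For increasing differentiable utilities of the SINR or reliability that satisfy the original concavity assumption, the proportional fairness decomposition converges once a line search is added. No Perron-Frobenius theorem is used.**

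***Index Terms*—Network utility maximization, power control, fixed-point algorithms, geometric convergence.**

## I. Introduction

Interference couples the users of a wireless network, so a power control problem can be convex in the logarithmic powers and still lack an obvious tuning-free algorithm. Zheng and Tan [1] proposed such algorithms at two levels. An outer loop, modeled on Kelly's decomposition [2], exchanges payments and allocations [1, Thm. 1]. Inner loops optimize weighted sums of link metrics through fixed-point equations [1, Thms. 2–4]. The central claim of [1] is that these inner loops converge geometrically to the global optimum [1, Cors. 1–3].

The argument in [1] makes a separate Lagrangian calculation for each problem. It then checks quasi-concavity of the resulting map, deduces concavity, and invokes Krause's Perron-Frobenius theorem [3]. It treats the multipliers as fixed at their optimal values, although the algorithms recompute them in every iteration. **The statements [1, Thm. 1 and Cors. 1–3] are false as printed, so they cannot be proved without modification.** We give counterexamples, and short proofs of the fixed-point theorems and of corrected convergence theorems.

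Several related results are known. For the logarithmic signal-to-interference-plus-noise ratio (SINR) under individual power constraints, the authors of [4] proved convergence using Yates's interference functions [5]; see also [6]. The authors of [7] proved local convergence of a damped iteration for more general utilities under individual constraints. Geometric convergence is known for positive concave maps with a fixed point [8], and for monotone homogeneous maps whose derivative at a positive eigenvector is primitive [9], [10]. These results do not address the changing multipliers of several coupled constraints. In a wireline model, the authors of [11] showed that a Kelly-type iteration with a constant step can cycle.

Our techniques are classical. Comparing largest and smallest coordinates is the Markov-Doeblin argument for stochastic matrices [12]. Equality of row and column sums is the optimality condition of matrix balancing [13]. Separating variables by the arithmetic-geometric mean (AM-GM) inequality comes from majorization-minimization for geometric programs [14]. Testing a surrogate along the segment to the optimum is standard, as in [15], and our outer loop is the Frank-Wolfe method [16]. With these tools we obtain the following.

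- One balance identity gives all three fixed-point equations (Theorem 2).
- One two-sided inequality replaces the quasi-concavity checks, the concavity lemma and Krause's theorem. It determines exactly when the original updates converge with fixed optimal multipliers (Theorem 3).
- One modified algorithm converges geometrically for all three problems, without knowledge of the multipliers and without any nondegeneracy assumption (Theorem 4). Its multiplier step is a concave maximization instead of a linear system.
- A line search repairs the outer loop under the concavity assumption of [1] and mild regularity (Theorem 1).

Sections II and III set up the problems. Sections IV and V treat the outer and inner loops, Section VI gives the counterexamples, and Section VII concludes. The proofs are in the Appendix. They use only calculus, elementary convexity and Lagrange multipliers for linear constraints.

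Vectors and matrices are in boldface. Inequalities, powers, exponentials and logarithms of vectors are entrywise, $\circ$ is the entrywise product, and $|\cdot|$ is the Euclidean norm. Convergence is *geometric* if the error at step $k$ is at most $C\kappa^k$, where $C$ and $\kappa<1$ may depend on the data and the initial point.

## II. System Model

There are $L\ge2$ users with powers $\mathbf p>\mathbf 0$. The normalized noise is $\mathbf v>\mathbf 0$. The normalized interference matrix $\mathbf F$ is nonnegative and irreducible with zero diagonal, so none of its rows or columns vanishes. The two link metrics are the SINR and the reliability under Rayleigh fading with thresholds $\beta_l>0$:
$$\mathsf{SINR}_l(\mathbf p)=\frac{p_l}{(\mathbf{Fp}+\mathbf v)_l},\qquad \Psi_l(\mathbf p)=e^{-\beta_lv_l/p_l}\prod_{j=1}^L\Big(1+\frac{\beta_lF_{lj}p_j}{p_l}\Big)^{-1}.\tag{1}$$

We absorb the power budgets into the constraint vectors $\mathbf a_1,\dots,\mathbf a_M\ge\mathbf 0$. Every user is constrained, that is, $\sum_m\mathbf a_m>\mathbf 0$. Put
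$$\|\mathbf p\|=\max_m\mathbf a_m^\top\mathbf p,\qquad \mathcal P=\{\mathbf p>\mathbf 0:\|\mathbf p\|\le1\}.$$
The set $\mathcal P$ is bounded. By AM-GM,
$$\mathbf p^{1-\theta}\circ\mathbf q^{\theta}\in\mathcal P\quad\text{for all }\mathbf p,\mathbf q\in\mathcal P,\ \theta\in[0,1].\tag{2}$$

## III. Problem Formulation

Given positive link metrics $f_l$ and utilities $U_l$, the general problem is
$$\text{maximize}\quad U(\mathbf p)=\sum_lU_l(f_l(\mathbf p))\quad\text{over }\mathbf p\in\mathcal P.\tag{3}$$

For weights $\mathbf w>\mathbf 0$, the three special problems minimize a cost $\phi$ over $\mathcal P$. The costs are $-\sum_lw_l\log\mathsf{SINR}_l$, $\sum_lw_l/\mathsf{SINR}_l$ and $-\sum_lw_l\log\Psi_l$. We treat the noise as an extra transmitter by setting $p_0=1$ and $F_{l0}=v_l$. In terms of the ratios $z_{lj}=p_j/p_l$, the costs become
$$\phi=\sum_{l=1}^Lw_l\log\sum_{j=0}^LF_{lj}z_{lj},\tag{S}$$
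$$\phi=\sum_{l=1}^Lw_l\sum_{j=0}^LF_{lj}z_{lj},\tag{I}$$
$$\phi=\sum_{l=1}^Lw_l\Big(\beta_lv_lz_{l0}+\sum_{j=1}^L\log(1+\beta_lF_{lj}z_{lj})\Big).\tag{R}$$
Each cost is concave in the ratios, regarded as independent variables. Each is also convex in $\mathbf x=\log\mathbf p$.

*Lemma 1:* In all three problems, $\phi(e^{\mathbf x})$ has a positive definite Hessian, and its sublevel sets in $\log\mathcal P$ are compact and convex. There is a unique minimizer $\mathbf p^\star\in\mathcal P$, and $\|\mathbf p^\star\|=1$.

## IV. Decomposition by Proportional Fairness

*Assumption 1:* The functions $V_l(s)=U_l(e^s)$ and $\log f_l(e^{\mathbf x})$ are concave. Each $U_l$ is differentiable with $U_l'>0$, each $f_l$ is bounded on $\mathcal P$, and $\sum_lw_l\log f_l$ attains its maximum on $\mathcal P$ for every $\mathbf w>\mathbf 0$.

The first sentence is the assumption made in [1]. The second makes the payments positive and the subproblems well posed. Both metrics in (1) meet all the conditions on $f_l$, by Lemma 1 and its proof.

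**Algorithm 1 (Utility Maximization with Line Search).** Given $\mathbf p(k)\in\mathcal P$:

1) User $l$ pays $w_l=f_l(\mathbf p(k))\,U_l'(f_l(\mathbf p(k)))$.
2) The controller finds a maximizer $\mathbf q(k)$ of $\sum_lw_l\log f_l$ on $\mathcal P$.
3) The next iterate $\mathbf p(k+1)$ maximizes $U$ among the points $\mathbf p(k)^{1-\theta}\circ\mathbf q(k)^\theta$, $0\le\theta\le1$.

*Theorem 1:* Under Assumption 1 and for every $\mathbf p(0)\in\mathcal P$, the values $U(\mathbf p(k))$ converge to the supremum in (3). For either metric in (1), problem (3) has a unique solution and $\mathbf p(k)$ converges to it.

*Remark 1:* The original algorithm [1, Alg. 1] always takes $\theta=1$. Example 1 shows that it can then move away from the optimum at every step.

## V. Optimal Fixed-Point Algorithms

### A. The Fixed-Point Equations

Let $\pi_{lj}=z_{lj}\,\partial\phi/\partial z_{lj}$ for $1\le l\le L$ and $0\le j\le L$. In (S), (I) and (R) respectively,
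$$\pi_{lj}=\frac{w_lF_{lj}p_j}{(\mathbf{Fp}+\mathbf v)_l},\qquad \pi_{lj}=\frac{w_lF_{lj}p_j}{p_l},\qquad \pi_{lj}=\frac{w_l\beta_lF_{lj}p_j}{p_l+\beta_lF_{lj}p_j},$$
except that $\pi_{l0}=w_l\beta_lv_l/p_l$ in (R). The row and column sums
$$r_l=\sum_{j=0}^L\pi_{lj},\qquad c_l=\sum_{j=1}^L\pi_{jl},\qquad \Lambda=\sum_{j=1}^L\pi_{j0}$$
are positive continuous functions of $\mathbf p$. Since $z_{lj}=e^{x_j-x_l}$ with $x_0=0$, they satisfy
$$\frac{\partial\phi}{\partial x_l}=c_l-r_l,\qquad \sum_{l=1}^L(r_l-c_l)=\Lambda.\tag{4}$$

For $\hat{\mathbf a}\ge\mathbf 0$, let $\mathbf B=\mathbf F+\mathbf v\hat{\mathbf a}^\top$. The power updates of [1] for the three problems are
$$T_l(\mathbf p)=\frac{w_l}{\sum_{j=1}^Lw_jB_{jl}/(\mathbf{Bp})_j},\tag{5S}$$
$$T_l(\mathbf p)=\sqrt{\frac{w_l\sum_{j\ne l}B_{lj}p_j}{\sum_{j\ne l}w_jB_{jl}/p_j}},\tag{5I}$$
$$T_l(\mathbf p)=\sqrt{\frac{w_l\beta_l\sum_{j\ne l}\Big(v_l\hat a_jp_j+\dfrac{F_{lj}p_jp_l}{p_l+\beta_lF_{lj}p_j}\Big)}{\sum_{j\ne l}w_j\beta_j\Big(\dfrac{v_j\hat a_l}{p_j}+\dfrac{F_{jl}}{p_j+\beta_jF_{jl}p_l}\Big)}},\tag{5R}$$
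where $j$ runs over the users $1,\dots,L$.

*Theorem 2 ([1, Thms. 2–4]):* In each problem, let $\boldsymbol\lambda$ be any vector of Lagrange multipliers at $\mathbf p^\star$ for the constraints $\mathbf a_m^\top\mathbf p\le1$. Then $\sum_m\lambda_m>0$. With
$$\hat{\mathbf a}=\sum_m\lambda_m\mathbf a_m\Big/\sum_m\lambda_m,\tag{6}$$
we have $\mathbf p^\star=T(\mathbf p^\star)$. Moreover, $\mathbf p^\star$ minimizes $\phi(\mathbf p/\hat{\mathbf a}^\top\mathbf p)$ over all $\mathbf p>\mathbf 0$.

The logarithmic constraints used in [1] have the same multipliers. The last assertion shows that $\mathbf p^\star$ solves the reformulations [1, (21), (28), (38)], read with the multipliers at their optimal values.

### B. Convergence with Fixed Multipliers

Let $\Gamma$ be the graph on the users that joins $l\ne j$ when $B_{lj}+B_{jl}>0$. It is a *star* if one vertex lies on every edge. When all channel gains are positive, this happens only for $L=2$.

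*Theorem 3:* Fix $\hat{\mathbf a}$ as in (6). In (S) and (R), the iteration
$$\mathbf p(k+1)=T(\mathbf p(k))/\|T(\mathbf p(k))\|$$
converges geometrically to $\mathbf p^\star$ from every $\mathbf p(0)>\mathbf 0$. In (I), the same holds if and only if $\Gamma$ is not a star.

This is the iteration analyzed in [1, Apps. G, J, L]. It can be run directly when there is one constraint, such as a total power budget, because then $\hat{\mathbf a}=\mathbf a_1$.

### C. Convergence with Unknown Multipliers

With several constraints, $\hat{\mathbf a}$ has to be found during the iteration. The linear system used for this in [1] can return negative multipliers. We search the convex hull $\mathcal A$ of $\mathbf a_1,\dots,\mathbf a_M$ instead, and we damp the power update.

**Algorithm 2 (Problems (S), (I) and (R)).** Scale $\mathbf p(0)$ so that $\|\mathbf p(0)\|=1$. Given $\mathbf p=\mathbf p(k)$, evaluate $r_l$, $c_l$ and $\Lambda$ at $\mathbf p$.

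1) Choose $\mathbf a\in\mathcal A$ to maximize $\sum_l\sqrt{r_l(c_l+\Lambda a_lp_l)}$, where $a_l$ is the $l$th entry of $\mathbf a$.
2) Update the powers:
$$q_l=p_l\Big(\frac{r_l}{c_l+\Lambda a_lp_l}\Big)^{1/4}.$$
3) Normalize: $\mathbf p(k+1)=\mathbf q/\|\mathbf q\|$.

*Theorem 4:* In each of (S), (I) and (R), Algorithm 2 converges geometrically to $\mathbf p^\star$ from every $\mathbf p(0)>\mathbf 0$, and the cost never increases.

*Remark 2:* With one constraint, Step 1 is trivial. With individual constraints $p_l\le\bar p_l$, its optimality conditions reduce to water-filling:
$$c_l+\Lambda a_lp_l=\max\{c_l,\ \nu r_lp_l^2/\bar p_l^2\},$$
where the scalar $\nu$ is fixed by $\sum_la_l\bar p_l=1$. In general, Step 1 is a smooth concave maximization over a simplex of multipliers, which costs more than the linear solve in [1].

## VI. Numerical Examples

The examples are exact. Each has two users with $F_{12}=F_{21}=v_1=v_2=1$ and strictly positive constraint vectors, so the model assumptions of [1] hold. Under the total power constraint $p_1+p_2\le1$, symmetry and uniqueness give the optimum $(1/2,1/2)$ for every objective considered below.

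*Example 1 (against [1, Thm. 1]):* Take the total power constraint, $f_l=\mathsf{SINR}_l$, and $U_l(\gamma)=\gamma^{1-\alpha}/(1-\alpha)$ with $\alpha\ge2$. Assumption 1 holds. On the line $p_1+p_2=1$, put $\rho=p_1/p_2$. The inverse SINRs are $1+2/\rho$ and $1+2\rho$, so the payments satisfy
$$\frac{w_1}{w_2}=\Big(\frac{\rho+2}{\rho(2\rho+1)}\Big)^{\alpha-1}.$$
The controller returns the point of this line whose ratio $\rho'$ minimizes $w_1\log(1+2/\rho')+w_2\log(1+2\rho')$. Differentiation gives $g(\rho')=w_1/w_2$, where $g(t)=t(t+2)/(2t+1)$ is increasing. For $\rho>1$,
$$g(\rho')\le\frac{\rho+2}{\rho(2\rho+1)}<\frac{2\rho+1}{\rho(\rho+2)}=g(1/\rho),$$
so $\rho'<1/\rho$. By symmetry, $|\log\rho|$ increases at every step from every nonoptimal point of the line. The iterates therefore do not converge to the optimum.

*Example 2 (against [1, Cors. 1–3]):* Take $\mathbf w=\boldsymbol\beta=\mathbf 1$, $\mathbf a_1=(1,1)^\top$ and $\mathbf a_2=(5/4,1/2)^\top$. The point $(1/2,1/2)$ is still feasible, hence still optimal. Start at $\mathbf p=(2/3,1/3)$, where both constraints are tight. Step 1 of [1, Algs. 2–4] is then the nonsingular system
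$$\mathbf p\circ(\lambda_1\mathbf a_1+\lambda_2\mathbf a_2)=\mathbf r-\mathbf c.$$
Its right-hand side is $(3/5,3/4)$ in (S), $(0,9/2)$ in (I), and $(7/6,10/3)$ in (R).

Adding the two equations gives $\lambda_1+\lambda_2=\Lambda$. Thus the vector (6) satisfies $\hat{\mathbf a}\ge\mathbf 0$, $\hat{\mathbf a}^\top\mathbf p=1$ and $r_l=c_l+\Lambda\hat a_lp_l$. As shown in Appendix C, these relations imply $T(\mathbf p)=\mathbf p$. All three algorithms remain at this nonoptimal point forever. In each case $\lambda_2<0$, so requiring $\boldsymbol\lambda\ge\mathbf 0$ would leave their Step 1 without a solution.

*Example 3 (against [1, Cor. 2] with fixed multipliers):* With the total power constraint and $\mathbf w=\mathbf 1$, we have $B_{12}=B_{21}=2$. The map (5I) is $T(p_1,p_2)=(p_2,p_1)$, which oscillates unless $p_1=p_2$.

## VII. Conclusion

The three fixed-point equations of Zheng and Tan all say that a certain matrix has equal row and column sums. With fixed optimal multipliers, their updates converge because they shrink the spread of $\log\mathbf p-\log\mathbf p^\star$, except for the inverse SINR update on a star. The printed multiplier step and the printed outer loop can both fail. Algorithms 1 and 2 restore global convergence for the same class of power constraints, and Algorithm 2 does so at a geometric rate.

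## Appendix

### A. Proof of Lemma 1

In (I) and (R), every term is convex in $\mathbf x$, and the noise terms contribute a positive diagonal Hessian. In (S), fix a direction $\mathbf h$ and put $h_0=0$. The second derivative of the $l$th logarithm along $\mathbf h$ is the variance of $h_j$ under weights proportional to $F_{lj}p_j$, $0\le j\le L$. Since $F_{l0}>0$, it vanishes only if $h_j=0$ whenever $F_{lj}>0$. No column of $\mathbf F$ is zero, so all $L$ variances vanish only for $\mathbf h=\mathbf 0$.

The set $\log\mathcal P$ is closed, bounded above, and convex by (2). The $l$th summand of $\phi$ is at least $w_l\log(v_l/p_l)$, $w_lv_l/p_l$ or $w_l\beta_lv_l/p_l$, respectively. It is therefore bounded below on $\mathcal P$ and tends to infinity as $p_l\to0$. Hence the sublevel sets are compact and convex, and there is a unique minimizer. Scaling $\mathbf p$ up strictly lowers $\phi$, so $\|\mathbf p^\star\|=1$. ∎

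### B. Proof of Theorem 1

Write $V(\mathbf s)=\sum_lV_l(s_l)$, $\mathbf s_k=\log f(\mathbf p(k))$ and $\mathbf t_k=\log f(\mathbf q(k))$. The payments are $\mathbf w_k=\nabla V(\mathbf s_k)$. The gradient is continuous, because $V$ is concave and differentiable.

Both $\mathbf s_k$ and $\mathbf t_k$ are bounded above. The values $V(\mathbf s_k)$ do not decrease, and $V_l(s)\le V_l(0)+V_l'(0)s\to-\infty$ as $s\to-\infty$. So $\mathbf s_k$ is bounded, and $\mathbf w_k$ stays in a compact set of positive vectors. Since $\mathbf w_k^\top\mathbf t_k\ge\mathbf w_k^\top\mathbf s_k$, the sequence $\mathbf t_k$ is bounded too.

Let $\Delta_k=\sup_{\mathcal P}U-V(\mathbf s_k)$. Concavity of $V$ and Step 2 give $\Delta_k\le\mathbf w_k^\top(\mathbf t_k-\mathbf s_k)$. For $0<\theta\le1$, Step 3, concavity of $\log f_l(e^{\mathbf x})$ and monotonicity of $V$ give
$$V(\mathbf s_{k+1})\ge V\big(\mathbf s_k+\theta(\mathbf t_k-\mathbf s_k)\big)\ge V(\mathbf s_k)+\theta\Delta_k-\theta\varepsilon(\theta).$$
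Here $\varepsilon(\theta)$ is independent of $k$ and tends to $0$ with $\theta$, by uniform continuity of $\nabla V$ on bounded sets. Thus $\Delta_{k+1}\le(1-\theta)\Delta_k+\theta\varepsilon(\theta)$. It follows that $\limsup_k\Delta_k\le\varepsilon(\theta)$ for every $\theta$, so $\Delta_k\to0$.

For the metrics in (1), $-\sum_l\log f_l$ is the cost (S) or (R) with unit weights. It is bounded along the iterates, so by Lemma 1 they lie in a compact subset of $\mathcal P$, and every limit point is optimal. Suppose there were two distinct optima. At their geometric mean, every $\log f_l$ would be at least the average of its two values, and one would be strictly larger by Lemma 1. This would give a larger value of $U$. So the optimum is unique and the iterates converge to it. ∎

### C. Proof of Theorem 2

Multipliers exist because the constraints are linear. At $\mathbf p=\mathbf p^\star$, stationarity and (4) give $\mathbf r-\mathbf c=\mathbf p\circ\sum_m\lambda_m\mathbf a_m$. Summing the entries and using complementary slackness gives $\sum_m\lambda_m=\Lambda>0$. Hence
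$$\hat{\mathbf a}^\top\mathbf p=1,\qquad r_l=c_l+\Lambda\hat a_lp_l\quad(1\le l\le L).\tag{7}$$

We show that (7) implies $T(\mathbf p)=\mathbf p$ for any $\mathbf p>\mathbf 0$ and $\hat{\mathbf a}\ge\mathbf 0$. By (7), the $L\times L$ matrix
$$\Pi_{lj}=\pi_{lj}+\pi_{l0}\hat a_jp_j$$
has equal $l$th row and column sums for every $l$. In (S), we have $\mathbf{Bp}=\mathbf{Fp}+\mathbf v$ and $\Pi_{lj}=w_lB_{lj}p_j/(\mathbf{Bp})_l$, so
$$T_l(\mathbf p)=p_l\,\frac{\sum_j\Pi_{lj}}{\sum_j\Pi_{jl}}=p_l.$$
In (5I) and (5R), the numerator under the root is $p_l\sum_{j\ne l}\Pi_{lj}$ and the denominator is $p_l^{-1}\sum_{j\ne l}\Pi_{jl}$. Again $T_l(\mathbf p)=p_l$.

Finally, (7) makes $\log\mathbf p^\star$ a stationary point of the convex function $\phi(e^{\mathbf x})+\Lambda(\mathbf p^\star)\,\hat{\mathbf a}^\top e^{\mathbf x}$. So $\mathbf p^\star$ minimizes $\phi$ subject to $\hat{\mathbf a}^\top\mathbf p=1$, which is the last assertion. ∎

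### D. Proof of Theorem 3

By inspection, each map $T$ is smooth, nondecreasing in every variable, and homogeneous of degree one. Fix $i$ with $\hat a_i>0$, so that column $i$ of $\mathbf B$ is positive. Outside the star case of (I), every component of the third iterate $T^3$ has a positive derivative in $p_i$:

- In (S), every $(\mathbf{Bp})_j$ has a positive derivative in $p_i$. Hence so does every $T_l$, and the chain rule gives the claim.
- In (R), $\partial T_l/\partial p_i>0$ for all $l$ as well. For $l\ne i$, use the term $v_l\hat a_ip_i$. For $l=i$, use a numerator term with $F_{ij}>0$.
- In (I), $\partial T_l/\partial p_j>0$ exactly when $\{l,j\}$ is an edge of $\Gamma$. If $\Gamma$ is not a star, some edge $\{j,j'\}$ avoids $i$. Then every vertex has a walk of length three to $i$, namely $l,i,l,i$ or $i,j,j',i$, and the chain rule applies.

Put $S(\mathbf y)=\log T^3(\mathbf p^\star\circ e^{\mathbf y})-\log\mathbf p^\star$. By Theorem 2 and homogeneity, $S$ fixes every multiple of $\mathbf 1$. Take a cube $Q=[-b,b]^L$ that contains $\log\mathbf p(0)-\log\mathbf p^\star$, and choose $\delta\in(0,1)$ with $\partial S_l/\partial y_i\ge\delta$ on $Q$ for all $l$.

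Let $\mathbf y\in Q$ have smallest entry $y_-$ and largest entry $y_+$. Integrating along the segments from $y_-\mathbf 1$ to $\mathbf y$ and from $\mathbf y$ to $y_+\mathbf 1$ gives
$$y_-+\delta(y_i-y_-)\ \le\ S_l(\mathbf y)\ \le\ y_+-\delta(y_+-y_i).\tag{8}$$
So $S$ maps $Q$ into itself and multiplies the spread $y_+-y_-$ by at most $1-\delta$.

A single application of $T$ does not increase the spread, by monotonicity and homogeneity, and normalization does not change it. For $k\ge1$ we have $\|\mathbf p(k)\|=\|\mathbf p^\star\|$, which forces $y_-\le0\le y_+$ for $\mathbf y=\log\mathbf p(k)-\log\mathbf p^\star$. Therefore
$$\max_l|\log p_l(k)-\log p_l^\star|\le2b(1-\delta)^{\lfloor k/3\rfloor}.$$

It remains to treat (I) on a star. There the update of each leaf depends only on the center, and the update of the center depends only on the leaves. By homogeneity, $T$ exchanges the vector $\mathbf p^\star$ with its center doubled and the vector $\mathbf p^\star$ with its leaves doubled. These are not proportional, so the normalized iteration does not converge. ∎

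### E. Proof of Theorem 4

Consider one iteration from $\mathbf p$ to $\mathbf p'$, with $\|\mathbf p\|=1$. Put $t_l=q_l/p_l$, $t_0=\|\mathbf q\|$, and $u_l=t_l^2=\sqrt{r_l/(c_l+\Lambda a_lp_l)}$ for $1\le l\le L$.

The gradient of the objective in Step 1 at $\mathbf a$ is $\frac\Lambda2\,\mathbf p\circ\mathbf u$. Optimality over $\mathcal A$ therefore gives $\mathbf a^\top(\mathbf p\circ\mathbf u)=\|\mathbf p\circ\mathbf u\|$. Applying the Cauchy-Schwarz inequality to each $\mathbf a_m^\top\mathbf q$, we get
$$t_0^2\le\|\mathbf p\|\,\|\mathbf p\circ\mathbf u\|=\mathbf a^\top(\mathbf p\circ\mathbf u).\tag{9}$$

The iteration multiplies each ratio $z_{lj}$ by $t_j/t_l$. Concavity of $\phi$ in the ratios, the inequality $2t_j/t_l\le t_j^2+t_l^{-2}$, and (9) give
$$2\big(\phi(\mathbf p')-\phi(\mathbf p)\big)\le2\sum_{l,j}\pi_{lj}\Big(\frac{t_j}{t_l}-1\Big)\le H(\mathbf u),$$
where
$$H(\boldsymbol\xi)=\sum_l\big[r_l(\xi_l^{-1}-1)+c_l(\xi_l-1)\big]+\Lambda\big(\mathbf a^\top(\mathbf p\circ\boldsymbol\xi)-1\big).$$
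Up to a constant, $H(\boldsymbol\xi)$ equals $\sum_l[r_l/\xi_l+(c_l+\Lambda a_lp_l)\xi_l]$. So $\mathbf u$ minimizes $H$ over all positive vectors.

Compare $\mathbf u$ with $\boldsymbol\xi=e^{\theta\mathbf h}$, where $\mathbf h=\log\mathbf p^\star-\log\mathbf p$ and $0\le\theta\le1$. By (2), $\mathbf p\circ\boldsymbol\xi\in\mathcal P$, so the last term of $H(\boldsymbol\xi)$ is nonpositive. Thus
$$2\big(\phi(\mathbf p')-\phi(\mathbf p)\big)\le\sum_l\big[r_l(e^{-\theta h_l}-1)+c_l(e^{\theta h_l}-1)\big].\tag{10}$$
Taking $\theta=0$ shows that the cost does not increase. All iterates therefore lie in one sublevel set, which is compact and convex in logarithmic coordinates by Lemma 1.

Let $\Delta=\phi(\mathbf p)-\phi(\mathbf p^\star)$, and define $\Delta'$ likewise for $\mathbf p'$. On the sublevel set, the Hessian of $\phi(e^{\mathbf x})$ is at least $2\mu\mathbf I$ for some $\mu>0$. Optimality of $\mathbf p^\star$ then gives $\mu|\mathbf h|^2\le\Delta$. Convexity and (4) give $(\mathbf c-\mathbf r)^\top\mathbf h\le-\Delta$.

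The vectors $\mathbf r$, $\mathbf c$ and $\mathbf h$ are bounded on the same set. Taylor's theorem applied to (10) therefore yields a constant $K>0$, independent of the iteration, such that
$$2(\Delta'-\Delta)\le\theta(\mathbf c-\mathbf r)^\top\mathbf h+K\theta^2|\mathbf h|^2\le-\theta\Big(1-\frac{K\theta}{\mu}\Big)\Delta.$$
With $\theta=\min\{1,\mu/(2K)\}$, we obtain $\Delta'\le(1-\theta/4)\Delta$. Since $|\mathbf h|^2\le\Delta/\mu$ and $\mathcal P$ is bounded, the powers converge geometrically as well. ∎
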